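\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hebbian Crosstalk and Shrinking Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent {\bf Purpose.} R\u{a}dulescu and Adams showed that Oja's rule with
crosstalk has exactly two attractors, whose basins are opposite half-spaces,
whenever its leading eigenvalue is simple. We give a simpler proof, valid in
every dimension.

\medskip
\noindent {\bf Methods.} We divide the squared distance to the expected limit by
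the inner product with that limit, and differentiate once.

\medskip
\noindent {\bf Results.} The quotient decreases on the whole half-space, and its
sublevel sets are balls shrinking to the limit. This proves convergence and
stability together, and identifies the basins. The bifurcation from segregated
to unsegregated weights follows by comparing two eigenvalues.

\medskip
\noindent {\bf Conclusions.} The theorem can be proved without solving the
equation, linearizing it, or locating its other equilibria.
\end{abstract}

\section{Introduction}

\subsection{Background}

Oja's neuron~\cite{oja} extracts the principal component of its input by Hebbian
learning. If part of each synaptic update leaks to other synapses, the averaged
weights $\w\in\mathbb{R}^n$ obey the inspecific Oja rule~\cite{rca,ra}:
\begin{equation}\label{rule}
\dot{\w}=\bE\bC\w-(\w^T\bC\w)\,\w .
\end{equation}
The learning rate has been absorbed into the unit of time. The input covariance
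$\bC$ is symmetric and positive definite. The error matrix $\bE$ is symmetric
with positive entries, or is the identity when there is no crosstalk. We need
only that $\bE$ is symmetric and $E_{11}>0$; it may be singular or indefinite.

As in~\cite{ra}, the natural geometry is that of $\bC$. Throughout the paper,
inner products, norms and balls refer to
$$\ip{\bu}{\w}=\bu^T\bC\w,\qquad \|\w\|^2=\ip{\w}{\w}.$$
The form $\ip{\bE\bC\bu}{\w}=(\bC\bu)^T\bE(\bC\w)$ is symmetric, so $\bE\bC$ is
self-adjoint. Its largest eigenvalue $\lambda$ is positive, because
$\ip{\bE\bC\w}{\w}=E_{11}$ when $\bC\w=(1,0,\dots,0)^T$.

An \emph{attractor} is a nonempty compact invariant set which attracts every
trajectory starting in some neighborhood of it, and which is minimal with these
properties. The global result of R\u{a}dulescu and
Adams~\cite[Appendix 2]{ra} is the following.

\begin{thm}\label{main}
Assume that $\lambda$ is a simple eigenvalue of $\bE\bC$, and choose $\p$ with
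$\bE\bC\p=\lambda\p$ and $\|\p\|^2=\lambda$. Then $\p$ and $-\p$ are
asymptotically stable equilibria of \eqref{rule}, and there are no other
attractors. Their basins are exactly the half-spaces $\ip{\w}{\p}>0$ and
$\ip{\w}{\p}<0$, separated by the invariant hyperplane $\ip{\w}{\p}=0$.
\end{thm}

\noindent In~\cite{ra}, the vector $\p$ is called $\w_{\bE\bC}$, and
$\|\w\|_{\bC}$ denotes our $\|\w\|^2$. The separating hyperplane is orthogonal
to $\p$ in the sense of $\bC$, as it is in the proof given there.

\subsection{Angles, formulas and energies}

The substitution $\bu=\bC^{1/2}\w$ of~\cite{ra} turns \eqref{rule} into the
classical equation $\dot{\bu}=\mathbf{A}\bu-(\bu^T\bu)\bu$, with $\mathbf{A}$
symmetric. The methods developed for the error-free rule therefore apply too,
and we know of three routes to the theorem.

The first, used in~\cite{ra}, diagonalizes $\mathbf{A}$ and shows that the angle
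with the principal eigenvector decreases. An angle does not control the length
of $\w$, and stability is obtained separately from the Jacobian.

The second integrates the equation. Oja and Karhunen~\cite{ok} divide each
eigencoordinate by the principal one, solve the resulting linear equations, and
then treat the length. Closed forms are given in~\cite{yhm,we}, and remain a
working tool~\cite[Proposition 13]{mbb}. For \eqref{rule} the formula is
\begin{equation}\label{closed}
\w(t)=\Bigl(1+2\int_0^t\|e^{\tau\bE\bC}\w(0)\|^2\,d\tau\Bigr)^{-1/2}
e^{t\bE\bC}\w(0).
\end{equation}
This gives the shortest earlier proof known to us. One verifies \eqref{closed},
expands the exponential in eigenvectors, finds the asymptotics of the integral,
and then proves stability by linearizing or by making the estimates uniform.

The third uses an energy that decreases along
trajectories~\cite{ykc,plumbley,we}. The usual quartic energy is stationary at
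every equilibrium. A further argument must then exclude the unwanted limits and
determine the basins.

\subsection{The present approach}

We use the single function
\begin{equation}\label{V}
V(\w)=\frac{\|\w-\p\|^2}{\ip{\w}{\p}}
\qquad\text{on the half-space }\ip{\w}{\p}>0 .
\end{equation}
The numerator measures the errors in length and in direction together, and the
denominator makes the boundary of the half-space a barrier. Dividing by the
principal coordinate is the idea of~\cite{ok}, and the concluding argument is
Lyapunov's direct method, which we write out. The contribution here is the
choice \eqref{V} and the identity \eqref{key}, which we have not seen used for
this equation.

Section 2 contains the entire proof of Theorem~\ref{main}. Section 3 recovers
from it the two-input phase portraits of~\cite{ra}.

\section{Global analysis of the $n$-dimensional dynamics}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
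Put $\bB=\lambda\bI-\bE\bC$. This matrix is self-adjoint and $\bB\p=0$. Since
$\lambda$ is maximal and simple, $\ip{\bB\w}{\w}\ge0$, with equality only for
multiples of $\p$. Write $r=\|\w\|^2$ and $a=\ip{\w}{\p}$. The rule reads
$\dot{\w}=(\lambda-r)\w-\bB\w$, so $\pm\p$ are equilibria, and
$$\dot a=(\lambda-r)a,\qquad \dot r=2(\lambda-r)r-2\ip{\bB\w}{\w}.$$
By the first equation, each of the sets $a>0$, $a=0$, $a<0$ is invariant. By the
second, $r$ cannot increase when $r\ge\lambda$, so solutions exist for all
$t\ge0$.

On the half-space $a>0$ we have $V=(r+\lambda)/a-2$, hence
\begin{equation}\label{key}
\dot V=\frac{\dot r-(r+\lambda)(\lambda-r)}{a}
=-\,\frac{(\lambda-r)^2+2\ip{\bB\w}{\w}}{a}.
\end{equation}
This is negative unless $\w$ is a positive multiple of $\p$ with $r=\lambda$,
that is, unless $\w=\p$.

For $k>0$, the inequality $\|\w-\p\|^2\le ka$ forces $a>0$. Completing the
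square, we find that $\{V\le k\}$ is the closed ball
$$\|\w-(1+k/2)\p\|^2\le\lambda\,(k+k^2/4).$$
These balls are neighborhoods of $\p$ that shrink to $\p$ as $k\to0$, and by
\eqref{key} no trajectory leaves any of them. Thus $\p$ is stable. On each
compact shell $\{\varepsilon\le V\le k\}$ with $\varepsilon>0$, the derivative
$\dot V$ has a negative maximum, so no trajectory stays in the shell forever.
Therefore $V\to0$ and $\w\to\p$ whenever $a>0$.

The symmetry $\w\mapsto-\w$ gives the same conclusions for $-\p$ and $a<0$. The
hyperplane $a=0$ is closed and invariant, so it meets neither basin. Finally,
every nonempty open set meets one of the two basins. Hence every attractor
contains $\p$ or $-\p$, and by minimality it is that point.
\end{proof}

\section{Consequences for two inputs}

The segregation model of~\cite{ra} has
$$\bC=\begin{pmatrix}v+\delta&c\\ c&v\end{pmatrix},\qquad
\bE=\begin{pmatrix}q&1-q\\ 1-q&q\end{pmatrix},$$
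with $-v<c<0$, $\det\bC>0$ and $1/2<q\le1$. Here $\delta$ is the input bias and
$q$ is the quality of the updates. The critical quality is
$q^*=v/(v-c)\in(1/2,1)$. Since $\bE$ is positive definite, both eigenvalues of
$\bE\bC$ are positive.

\subsection{Types of equilibria}

\noindent{\bf The phase plane for distinct eigenvalues.} \emph{There are five
equilibria: the hyperbolic sinks $\pm\p$, two saddles on the line separating
their basins, and a source at the origin. There are no cycles.}

\begin{proof}[\bf Proof]
The nonzero equilibria are the vectors $\bu$ with $\bE\bC\bu=\mu\bu$ and
$\|\bu\|^2=\mu$. The two eigenlines are orthogonal, so the one for the smaller
eigenvalue is the separating line. The linearization at $\bu$ is
$\bx\mapsto(\bE\bC-\mu\bI)\bx-2\ip{\bu}{\bx}\bu$. It multiplies $\bu$ by $-2\mu$
and the other eigenvector by $\mu'-\mu$, where $\mu'$ is the other eigenvalue.
At the origin the linearization is $\bE\bC$. This gives the stated types. By
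Theorem~\ref{main}, a cycle would have to lie in the separating line, and a flow
on a line has none.
\end{proof}

\subsection{Inputs without bias}

\begin{prop}
Let $\delta=0$, $\bs=\sqrt{q-1/2}\,(1,-1)^T$ and $\bu=(1,1)^T/\sqrt2$.
\begin{enumerate}[i.]
\item For $q>q^*$ the weights segregate. The attractors are $\pm\bs$, with
basins $\pm(w_1-w_2)>0$, and $\pm\bu$ are saddles.
\item For $q<q^*$ they do not. The attractors are $\pm\bu$, with basins
$\pm(w_1+w_2)>0$, and $\pm\bs$ are saddles.
\item For $q=q^*$ the nonzero equilibria form the ellipse $\w^T\bC\w=v+c$. Every
nonzero trajectory converges to the point where its ray meets this ellipse.
\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof]
Both $\bs$ and $\bu$ are eigenvectors of $\bE$ and of $\bC$. Their eigenvalues
for $\bE\bC$ are $(2q-1)(v-c)=\|\bs\|^2$ and $v+c=\|\bu\|^2$, and the first
minus the second is $2(v-c)(q-q^*)$. Also, $\ip{\w}{\bs}$ and $\ip{\w}{\bu}$ are
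positive multiples of $w_1-w_2$ and $w_1+w_2$. Theorem~\ref{main} and Section
3.1 now give (i) and (ii). At $q=q^*$ we have $\bE\bC=\lambda\bI$ with
$\lambda=v+c$. The motion $\dot{\w}=(\lambda-r)\w$ is then radial, and the
logistic equation $\dot r=2(\lambda-r)r$ gives (iii).
\end{proof}

\subsection{Inputs with bias}

Any bias replaces the exchange of stability by a continuous rotation. This is a
fact about $2\times2$ matrices, proved in the Appendix.

\begin{prop}\label{biased}
Let $\delta\ne0$. The eigenvalues of $\bE\bC$ are distinct for every $q$, so the
phase plane is always that of Section 3.1. As $q$ increases, both eigenlines
turn smoothly, clockwise for $\delta>0$ and counterclockwise for $\delta<0$.
Their angular speeds at $q^*$ tend to infinity as $\delta\to0$.
\end{prop}

\section{Discussion}

\subsection{Why one function is enough}

The numerator in \eqref{key} equals $\|\w\|^4-2\ip{\bE\bC\w}{\w}+\lambda^2$. Up
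to normalization and the change of variables above, this is the quartic energy
of~\cite{ykc}. Thus $V$ stops decreasing only where that energy is
\emph{minimal}, whereas the energy itself stops decreasing wherever it is
\emph{critical}. This is why the other equilibria never enter the proof. The
only spectral information used is the sign of $\ip{\bB\w}{\w}$, so repeated,
zero or negative lower eigenvalues need no attention.

\subsection{A geometric reading}

Give the half-space $a>0$ its Poincar\'e metric, with height $a/\sqrt\lambda$.
The hyperbolic distance $d$ from $\w$ to $\p$ then satisfies $V=2(\cosh d-1)$.
Identity \eqref{key} says that learning always brings the weights closer to
their limit in this distance. This explains the form of $V$, but the proof does
not depend on it.

\section{Conclusion}

The two-attractor theorem follows from one application of the quotient rule and
one completion of a square. These replace the solution formula, its asymptotic
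analysis and the separate proof of stability. Formula \eqref{closed} remains the
better tool when the exact time course of learning is wanted.

\section*{Appendix. Rotation of the eigenlines}

\begin{proof}[\bf Proof of Proposition~\ref{biased}]
Put $\sigma=2q-1$, $h=\delta/2$, $\alpha=v+c+h$ and $\beta=v-c+h$. In the
coordinates $(w_1+w_2,\,w_1-w_2)/\sqrt2$ the two matrices become
$$\bC=\begin{pmatrix}\alpha&h\\ h&\beta\end{pmatrix},\qquad
\bE=\begin{pmatrix}1&0\\ 0&\sigma\end{pmatrix}.$$
The vector $(1,m)^T$ is an eigenvector of $\bE\bC$, with eigenvalue $\alpha+hm$,
exactly when
\begin{equation}\label{slope}
m(\alpha+hm)=\sigma(h+\beta m).
\end{equation}
The roots of this quadratic have product $-\sigma<0$. They are therefore real,
nonzero, distinct and smooth in $q$. Since $h\ne0$, the eigenvalues are distinct
as well.

The eigenvalues are positive, so \eqref{slope} gives $h+\beta m\ne0$. Solving
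\eqref{slope} for $\sigma$ and differentiating, we get
\begin{equation}\label{speed}
h\,\frac{dm}{dq}=\frac{2(h+\beta m)^2}{\alpha+2hm+\beta m^2}>0,
\end{equation}
where the denominator is positive because $\bC$ is positive definite. In the
$(w_1,w_2)$ plane the eigenline has polar angle $\theta=\pi/4-\arctan m$. Hence
$d\theta/dq$ is finite and has the sign of $-\delta$.

At $q=q^*$ we have $\sigma(v-c)=v+c$, and \eqref{slope} reduces to
$h(m+1)(m-\sigma)=0$. Its roots do not depend on $\delta$. As $\delta\to0$, the
right side of \eqref{speed} tends to the positive number
$2(v-c)^2m^2/[v+c+(v-c)m^2]$, so $|d\theta/dq|\to\infty$.
\end{proof}

\end{document}
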